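\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Median Selection for Arbitrary Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple way to select features from a massive data set is to split it into subsets, run the Lasso on each, and keep the features chosen by a majority. Known guarantees for this median model restrict the correlations among the features, and without such restrictions the votes can split until nothing useful is elected. We show that the restrictions are unnecessary once all subsets use the same random penalty weights. For every distribution with bounded features, a modified Lasso vote selects one fixed sparse model of nearly optimal risk, with an error probability exponentially small in the number of subsets. No linear model, eigenvalue condition, irrepresentable condition or minimum signal strength is assumed, and logistic regression and heavy-tailed responses are covered. The method is minimax optimal among median models. With $p$ features, $k$ observations per subset and $L$ votes per subset, where $k\le L\le\sqrt p$, the best possible excess risk over an $\ell_1$ ball has order $\min\{1,\log p/\sqrt{k\log L}\}$. Shared randomness is necessary. Without it, every selector casting far fewer than $\sqrt p$ votes fails on some noiseless linear model, however large the subsets are.
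\end{abstract}

\section{Introduction}

Voting is one of the cheapest ways to combine analyses run on different machines. Each machine reports the features it selected, and a feature is kept if most machines report it. Wang, Peng and Dunson \cite{wpd} built their \emph{message} algorithm on this rule, taking as motivation the predictive optimality of the median probability model \cite{bb}. They showed that the vote recovers the true model with exponentially small error, even under heavy-tailed noise. Their theorems require a sparse linear model, coefficients bounded away from zero, and an irrepresentable or sparse Riesz condition on every subset. They point out that such conditions are hard to justify for correlated features. This leaves a basic question open: can a median model be trusted when nothing is known about the design?

Related methods face the same question. The selection guarantees for split-and-conquer \cite{cx}, Bolasso \cite{bach}, the randomized Lasso \cite{mb} and voting on debiased estimates \cite{fn} all need conditions on the design. The obstacle is \emph{vote splitting} \cite{ss}. When several features carry nearly the same information, different subsets choose different representatives, and none of them wins. Faletto and Bien \cite{fb} proved that this happens for the Lasso, and repaired it when the clusters of correlated features are supplied. Adrian, Soloff and Willett \cite{asw} obtain assumption-free stability by returning a collection of models. The effect of near-ties on the reproducibility of a selected set is studied in \cite{repro}, and a general conflict between sparsity and stability in \cite{xcm}.

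We answer the question in both directions. If the machines have no randomness in common, vote splitting defeats every sparse selector. If they share one vector of random penalty weights, a Lasso-based vote succeeds for every design, and its risk matches a lower bound for all median models up to a constant factor. The proof rests on two facts about the Lasso that hold for arbitrary correlations. First, under suitable random penalties the number of features close to entering the model has a bound free of $p$. Second, if the rows are randomly weighted, the penalty at which any given feature enters fluctuates by only $O(k^{-1/2})$ between samples of size $k$.

The closest earlier idea is the Stable Lasso of Nouraie, Zhu and Muller \cite{nzm}. They apply one set of unequal weights, computed from a ranking of the features, to all subsamples in order to break ties consistently. The randomized Lasso \cite{mb} also uses random weights, but redraws them for each subsample. Agreement through a shared seed is the subject of replicable learning \cite{ilps,bun,hiy}, where fixed-point arguments are known to show that a seed is needed \cite{cmy,hiy}. Our penalties are related to the exponential perturbations of \cite{kv,mpx}, and our row weights to the weighted likelihood bootstrap \cite{nr}. To our knowledge, none of these works gives a risk guarantee for a majority vote under arbitrary designs, or the optimal rate for such a vote.

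Section 2 describes the algorithm and Section 3 states the results. Section 4 applies them to linear, heavy-tailed and logistic regression, and Section 5 discusses their limits. The proofs are in two appendices.

\section{Parallelized framework}

Suppose that $n$ independent copies of a pair $(x,y)\in\mathbb R^p\times\mathbb R$ are divided into $m$ subsets of size $k=n/m$. For a loss $\phi$, the risk of a coefficient vector is $R(\beta)=\E\,\phi(y,x^T\beta)$. With arbitrary correlations there may be no identifiable true model. We therefore follow \cite{gr} and compete with the best vector in the ball $\B=\{\beta:\|\beta\|_1\le1\}$. A different radius can be absorbed into $\phi$. The \emph{regret} of a model $M\subset\{1,\dots,p\}$ is the risk lost by discarding all other features,
\[
 \reg(M)=\min_{\beta\in\B,\ \supp\beta\subset M}R(\beta)-\min_{\beta\in\B}R(\beta).
\]

The algorithm has two parameters. The first, $K\ge1$, sets the size of the model, and the second, $h\ge1$, sets how generously votes are cast. Put $\eta=1/K$ and $\Delta=h\eta$. We change the selection step of \emph{message} in three ways.

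The essential change is to draw the penalties once and give the same values to every machine:
\begin{equation}\label{eq:pen}
 \lambda_j=3\Delta+\eta\log(1+pU_j),\qquad U_1,\dots,U_p\ \text{independent and uniform on }[0,1].
\end{equation}
The density of $\lambda_j$ grows exponentially over its range. Within any group of interchangeable features, a few will be cheaper than the rest, and they are the same few on every machine.

Next, each machine gives its rows private weights $g_i^2$, with $g_i$ independent and uniform on $[0,1]$. It then computes a weighted Lasso \cite{tib},
\begin{equation}\label{eq:lasso}
 \hat\beta\in\arg\min_{\beta\in\B}\ \frac1k\sum_{i=1}^k g_i^2\,\phi(y_i,x_i^T\beta)+\sum_{j=1}^p\lambda_j|\beta_j|.
\end{equation}

Finally, a machine also votes for the features that narrowly missed selection. Writing $\phi'$ for the derivative in the second argument, define
\begin{equation}\label{eq:gap}
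 T_j=-\frac1k\sum_{i=1}^k g_i^2\,\phi'(y_i,x_i^T\hat\beta)\,x_{ij},\qquad
 \nu=\max_l\,(|T_l|-\lambda_l)_+,\qquad G_j=\lambda_j+\nu-|T_j|.
\end{equation}
Here $T_j$ is the score of feature $j$, and $\nu$ is the multiplier of the constraint $\beta\in\B$. The gap $G_j$ is nonnegative and vanishes on the support of $\hat\beta$. A machine votes for $j$ when $G_j$ is at most a private slack $D$.

\begin{algorithm}[htb]
\caption{Median selection with shared penalties}\label{alg}
\begin{algorithmic}[1]
\State Draw $\lambda$ by \eqref{eq:pen} and distribute it along with the $m$ subsets.
\For{$i=1$ to $m$, in parallel}
 \State Draw row weights, and draw $D$ uniformly from $[\Delta,2\Delta]$.
 \State Solve \eqref{eq:lasso} and send the ballot $M^{(i)}=\{j:G_j\le D\}$.
\EndFor
\State Let $\hat M$ be the set of features appearing on more than $m/2$ ballots.
\State \Return $\hat M$ and a minimizer of the pooled empirical risk over $\{\beta\in\B:\supp\beta\subset\hat M\}$.
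\end{algorithmic}
\end{algorithm}

Each machine solves one convex program to produce its ballot, and $\lambda$ takes no more space than one row of data. For squared loss, the last step needs only the $O(|\hat M|^2)$ sufficient statistics from each machine. We use these instead of averaging the subset estimates, because averaging is biased when the linear model is wrong.

\section{Theory}

Throughout, $p\ge3$, logarithms are natural, and $c,C$ denote positive absolute constants. We make two assumptions.
\begin{enumerate}
\item[A.1] \textbf{Bounded features.} $|x_j|\le1$ for every $j$.
\item[A.2] \textbf{Regular loss.} The loss $\phi(y,u)$ is Borel, convex and twice continuously differentiable in $u$, and $\E|\phi(y,0)|<\infty$. There are $V_1,V_2>0$ with $|\phi'(y,u)|\le V_1$ and $V_2\le\phi''(y,u)\le1$ whenever $|u|\le1$. We write $\sigma=\max\{1,V_1/\sqrt{V_2}\}$.
\end{enumerate}
Neither assumption restricts the dependence among the features, or how $y$ depends on them.

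Let $\pi_j=\P(j\in M^{(1)}\mid\lambda)$ be the probability that one machine votes for $j$. Define the \emph{target model}
\[
 S=\{j:\pi_j>1/2\}.
\]
It is determined by the distribution of $(x,y)$, the penalties and $(k,K,h)$. It does not depend on the observed data.

\begin{theorem}[Median model]\label{thm:main}
There is an absolute constant $C_0$ with the following property. Assume A.1 and A.2, let $1\le h\le\log p$, put $L=25Ke^{2h}$, and suppose that
\begin{equation}\label{eq:size}
 k\ge C_0\,\sigma^2K^2\,\frac{h+\log(\sigma K)}{h^2}.
\end{equation}
Then the following hold for every $m\ge1$.
\begin{enumerate}
\item[(a)] $\E|M^{(i)}|\le L$, and both $\E|S|$ and $\E|\hat M|$ are at most $2L$.
\item[(b)] Both $\E\reg(S)$ and $\E\reg(\hat M)$ are at most $C(\log p)/K$.
\item[(c)] $\P(\hat M\ne S)\le42hL/\sqrt m$. Moreover, for any $\delta\in(0,1)$, with probability at least $1-\delta$ over $\lambda$,
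\[
 \P(\hat M=S\mid\lambda)\ge1-p\exp\Big\{-\frac{m\delta^2}{800h^2L^2}\Big\}.
\]
\item[(d)] If $x_j$ has mean zero and is independent of $(y,(x_l)_{l\ne j})$, then $j\notin S$.
\end{enumerate}
\end{theorem}

With $h=1$ and bounded $\sigma$, subsets of size about $K^2\log(2K)$ yield a model with $O(K)$ features and regret $O((\log p)/K)$. This subset size does not involve $p$. No individual ballot is required to equal $S$, and exact selection comes from taking the median.

The next two theorems concern all median models. A \emph{ballot rule} maps one subset, a shared seed and private randomness to a set of features. The seed is independent of the data. The rule has \emph{size} $L$ if the expected length of its ballot is at most $L$ under every distribution considered, and $\hat M$ again denotes the majority outcome. We take $\phi(y,u)=(y-u)^2/2$, and let $\mathcal P$ be the class of all distributions on $[-1,1]^{p+1}$.

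\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $p$ exceed an absolute constant, $m\ge2$ and $3\le k\le L\le\sqrt p$. Then
\[
 c\,\min\Big\{1,\frac{\log p}{\sqrt{k\log L}}\Big\}
 \ \le\ \inf\ \sup_{P\in\mathcal P}\ \E\reg(\hat M)\ \le\
 C\,\min\Big\{1,\frac{\log p}{\sqrt{k\log L}}\Big\},
\]
where the infimum is over all ballot rules of size $L$, with any seed and any amount of computation. Algorithm \ref{alg} attains the upper bound, except when $k\log L$ is below an absolute constant, in which case empty ballots do.
\end{theorem}

The Lasso on a single subset has excess risk $O(\sqrt{(\log p)/k})$. Measured against that bound, the price of winning a majority is a factor $\sqrt{\log p/\log L}$. The price is constant when $L$ is a power of $p$. For shorter ballots, no selector can avoid it.

\begin{theorem}[A shared seed is necessary]\label{thm:seed}
Let $k\ge1$ and $m\ge2$, and consider any ballot rule of size $L>0$ whose shared seed consists of $b\ge0$ fair bits. There is a $P\in\mathcal P$ with $y$ uniform on $\{-1,1\}$, under which at least $p/2$ features equal $y$ almost surely, and yet with probability at least $1-2^{b+3}L^2/p$ the set $\hat M$ consists of features that are jointly independent of $y$. On this event $\reg(\hat M)=1/2$, the regret of the empty model.
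\end{theorem}

The case $b=0$ covers the selectors used in \emph{message}, and penalties redrawn on each subset, whenever the ballots are short. Thus larger subsets, private randomization and deterministic tie-breaking cannot cure vote splitting. About $\log_2(p/L^2)$ shared bits are needed.

The same analysis also applies to a single Lasso fit, with no splitting and no slack.

\begin{theorem}[Reproducible Lasso]\label{thm:rep}
Assume A.1 and A.2, and let $h=1$ and $k\ge900\sigma^2K^2$. Let $A$ and $A'$ be the supports of \eqref{eq:lasso} on two independent weighted samples of size $k$, computed with the same $\lambda$. Then $\E|A|\le25K$, $\E R(\hat\beta)-\min_\B R\le C(\log p)/K$, and for every feature $j$,
\[
 \P(j\in A,\ j\notin A')\le\frac{330\,\sigma K}{\sqrt k}\Big\{\P(j\in A)+\frac1p\Big\}.
\]
\end{theorem}

When $K$ is a small multiple of $\sqrt k/\sigma$, two studies that share only the penalties therefore confirm most of each other's selections, whatever the design. For bounded $\sigma$, this bound gives exact agreement on the full data when $n\gg K^4$. Theorem \ref{thm:main} gives exact agreement when $n\gg K^4\log(2K)$, using subsets of size at most about $\sqrt{n\log n}$.

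\section{Examples}

\subsection{Linear regression}

Suppose that $|y|\le B$ and that the benchmark is the $\ell_1$ ball of radius $B$. Take $\phi(y,u)=(y/B-u)^2/2$, so that $\sigma=2$. Theorem \ref{thm:main} gives regret $O(B^2(\log p)/K)$ in the original units.

For a heavy-tailed response, assume only that $\E|y|^q\le1$ for some $q\ge2$, and use squared loss with radius one. Let $\tilde y$ be $y$ clipped to $[-Y,Y]$, where $Y=K^{1/(q-1)}$, and run the algorithm on $\tilde y$ with $h=1$. Then A.2 holds with $\sigma\le2Y$. Up to an additive constant, clipping changes $R(\beta)$ on $\B$ by at most $\E|y-\tilde y|\le Y^{1-q}=1/K$. It therefore changes every regret by at most $2/K$. All four conclusions of Theorem \ref{thm:main} hold for the original response once
\[
 k\ge CK^{2q/(q-1)}\log(2K).
\]
So selection at an exponential rate under heavy tails, the main phenomenon of \cite{wpd}, survives with no condition on the correlations. It also no longer requires $p$ to be polynomial in $n$.

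\subsection{Logistic regression}

For $y\in\{-1,1\}$ and radius $B$, take $\phi(y,u)=4B^{-2}\log(1+e^{-Byu})$. Then A.2 holds with $V_1=4/B$ and $V_2=e^{-B}$. Theorems \ref{thm:main} and \ref{thm:rep} apply whether or not the logistic model is correct.

\subsection{Inference after selection}

On the event $\hat M=S$, any analysis of the selected model coincides with the same analysis of $S$, a model chosen without seeing the data. Suppose that a confidence procedure covers the population coefficients of each fixed model with probability at least $1-\alpha$. Applied to $\hat M$, with all $n$ observations reused, it covers the coefficients of $\hat M$ with probability at least $1-\alpha-\P(\hat M\neq S)$. Theorem \ref{thm:main}(c) bounds the correction, with no minimum signal condition.

\section{Discussion and conclusion}

Shared random penalties can replace the design conditions in median selection. They give exact selection of a sparse, predictive model for every design, at the best rate available to any majority vote, and no sparse vote can do this without shared randomness.

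The results have limits. The target $S$ depends on the penalties, so it is one good model among possibly many, and we do not claim that it is the support of a true coefficient vector. The regret is governed by the subset size $k$ and not by $n$. Theorem \ref{thm:minimax} shows that this is inherent to majority voting, although thresholds far below one half can detect weaker signals in well-conditioned designs \cite{fn}. We have not shown that the subset size for heavy tails is optimal, and we do not know whether the row weights can be removed. The constants are not optimized, and no experiments are reported.

\section*{Appendix A: Proof of Theorem \ref{thm:main} and Theorem \ref{thm:rep}}

Write $z_i=(x_i,y_i)$, and let $\omega=(g_i,z_i)_{i\le k}$ be one weighted subset. Denote the objective in \eqref{eq:lasso} by $F$. A vector $\beta\in\B$ with score vector $T$ minimizes $F$ if and only if there is a $\nu\ge0$ such that
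\begin{equation}\label{eq:kkt}
 |T_l|\le\lambda_l+\nu\ \text{ and }\ T_l\beta_l=(\lambda_l+\nu)|\beta_l|\ \text{ for all }l,\qquad \nu\|\beta\|_1=\nu .
\end{equation}
These conditions force $\nu$ to take the value in \eqref{eq:gap}. The loss is strictly convex on $[-1,1]$, so all minimizers have the same fitted values on rows of positive weight. Hence $T$, $\nu$ and $G$ do not depend on the choice of minimizer.

Fix $j$. Let $\beta^-$ minimize $F$ over $\B$ subject to $\beta_j=0$, let $T^-$ be its full score vector, and put
\[
 \nu^-=\max_{l\ne j}\,(|T_l^-|-\lambda_l)_+,\qquad \tau_j=|T_j^-|-\nu^-.
\]
The \emph{entry threshold} $\tau_j$ depends on $\omega$ and on $\lambda_{-j}=(\lambda_l)_{l\neq j}$, but not on $\lambda_j$.

Define $H(t)=\P(\lambda_j\le t)+1/p$. By \eqref{eq:pen}, $H(t)=e^{(t-3\Delta)/\eta}/p$ on the range of $\lambda_j$, and $H$ is constant on either side of that range. Therefore $H$ is nondecreasing, $\log H$ is $1/\eta$-Lipschitz, and the density of $\lambda_j$ is at most $H/\eta$.

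We also need a distance between weighted subsets. Let $d((g,z),(g',z'))$ equal $|g-g'|$ if $z=z'$, and $g+g'$ otherwise. This is the path distance on a star with one ray $[0,1]$ for each $z$, all joined at $g=0$. Put
\[
 \rho(\omega,\omega')^2=\sum_{i=1}^k d\big((g_i,z_i),(g_i',z_i')\big)^2 .
\]
Both theorems follow from five lemmas, in which A.1 and A.2 are assumed.

\begin{lemma}[Entry threshold]\label{lem:entry}
We have $G_j=(\lambda_j-\tau_j)_+$. If $\lambda_j<\tau_j$, then every minimizer of $F$ satisfies $|\hat\beta_j|\ge\min\{\tau_j-\lambda_j,\eta\}/8$.
\end{lemma}

\begin{lemma}[Features near entry]\label{lem:count}
For every $b\ge0$,
\[
 \sum_j\P(\lambda_j\le\tau_j+b)\le\sum_j\E H(\tau_j+b)\le25Ke^{b/\eta}.
\]
\end{lemma}

\begin{lemma}[Lipschitz scores]\label{lem:lip}
For fixed $\lambda$, we have $\|T(\omega)-T(\omega')\|_\infty\le4\sigma\rho(\omega,\omega')/\sqrt k$, and the same bound holds for $T^-$. Consequently $\tau_j$ is $8\sigma/\sqrt k$-Lipschitz with respect to $\rho$.
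\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
Let $f(\omega)$ be Borel and $1$-Lipschitz with respect to $\rho$. Then $\E e^{t(f-\E f)}\le e^{7t^2}$ for all real $t$.
\end{lemma}

\begin{lemma}[Risk on one subset]\label{lem:risk}
$\E R(\hat\beta)-\min_\B R\le9\Delta+3\eta\log(1+p)+6\sigma\sqrt{2\log(2p)/k}$.
\end{lemma}

Put $\kappa=30\sigma/\sqrt k$ and $\bar\tau_j=\E(\tau_j\mid\lambda_{-j})$. Since $7\cdot64\le900/2$, Lemmas \ref{lem:lip} and \ref{lem:conc} give, for real $t$ and $u\ge0$,
\begin{equation}\label{eq:subg}
 \E\big(e^{t(\tau_j-\bar\tau_j)}\mid\lambda\big)\le e^{\kappa^2t^2/2},\qquad
 \P\big(\pm(\tau_j-\bar\tau_j)\ge u\mid\lambda\big)\le e^{-u^2/(2\kappa^2)}.
\end{equation}

\subsection*{Proof of Lemma \ref{lem:entry}}
\begin{proof}
The pair $(\beta^-,\nu^-)$ satisfies \eqref{eq:kkt} for all $l\ne j$. If $\lambda_j\ge\tau_j$, it also satisfies the condition for $l=j$. Then $\beta^-$ minimizes $F$, and $G_j=\lambda_j+\nu^--|T_j^-|=\lambda_j-\tau_j$.

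Now suppose that $\epsilon=\tau_j-\lambda_j>0$. The optimality conditions for $\beta^-$ give
\begin{equation}\label{eq:id}
 \langle T^-,\beta^-\rangle-\sum_l\lambda_l|\beta^-_l|=\nu^- .
\end{equation}
We have $|T_l^-|-\lambda_l\le\nu^-$ for $l\ne j$, and $|T_j^-|-\lambda_j=\nu^-+\epsilon$. By convexity of the loss and \eqref{eq:id}, every $\beta\in\B$ satisfies
\begin{equation}\label{eq:lower}
 F(\beta)-F(\beta^-)\ge\nu^--\sum_l(|T_l^-|-\lambda_l)|\beta_l|\ge-\epsilon|\beta_j| .
\end{equation}

For a bound in the other direction, let $\beta^\theta=(1-\theta)\beta^-+\theta\operatorname{sign}(T_j^-)\,\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector and $\theta=\min\{\epsilon,\eta\}/4$. This vector lies in $\B$, and each fitted value moves by at most $2\theta$. Using $\phi''\le1$, $g_i\le1$ and \eqref{eq:id},
\[
 F(\beta^\theta)-F(\beta^-)\le\theta\nu^--\theta(|T_j^-|-\lambda_j)+2\theta^2=-\theta\epsilon+2\theta^2\le-\theta\epsilon/2 .
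\]
Comparing this with \eqref{eq:lower} shows that every minimizer has $|\hat\beta_j|\ge\theta/2>0$. In particular $G_j=0$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:count}}
\begin{proof}
Since $\lambda_j$ is independent of $\tau_j$, we have $\E H(\tau_j+t)=\P(\lambda_j\le\tau_j+t)+1/p$ for every real $t$. This gives the first inequality. By Lemma \ref{lem:entry}, each $j$ with $\lambda_j\le\tau_j-\eta$ has $|\hat\beta_j|\ge\eta/8$. As $\|\hat\beta\|_1\le1$, there are at most $8K$ such indices. Therefore
\[
 \sum_j\E H(\tau_j+b)\le e^{1+b/\eta}\sum_j\E H(\tau_j-\eta)\le e^{1+b/\eta}(8K+1)\le25Ke^{b/\eta}.\qedhere
\]
\end{proof}

\subsection*{Proof of Lemma \ref{lem:lip}}
\begin{proof}
We first write both subsets as weightings of one list of points. If $z_i=z_i'$, include this point once, with weights $(g_i^2/k,\,g_i'^2/k)$. Otherwise include $z_i$ with weights $(g_i^2/k,0)$ and $z_i'$ with weights $(0,g_i'^2/k)$. Call the two weight vectors $v$ and $v'$, put $\bar v=(v+v')/2$, and discard the points where $\bar v=0$. All sums below run over this list. We have $\sum\bar v\le1$ and
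\[
 \chi^2:=\sum\frac{(v-v')^2}{\bar v}\le4\sum(\sqrt v-\sqrt{v'})^2\le\frac{4\rho(\omega,\omega')^2}k .
\]

Let $\beta,\beta'$ be minimizers for $\omega,\omega'$, with scores $T,T'$. At each point of the list, write $u=x^T\beta$ and $r=-\phi'(y,u)$, and define $u',r'$ in the same way from $\beta'$. Then $r-r'=-s(u-u')$ for some $s\in[V_2,1]$ depending on the point. Hence
\begin{equation}\label{eq:split}
 vr-v'r'=-\bar v\,s\,(u-u')+(v-v')\,\frac{r+r'}2 .
\end{equation}

Let $\Psi$ equal the penalty on $\B$ and $+\infty$ elsewhere. Optimality means that $T\in\partial\Psi(\beta)$ and $T'\in\partial\Psi(\beta')$. Subgradients of a convex function are monotone, so
\[
 0\le\langle T-T',\beta-\beta'\rangle=\sum(vr-v'r')(u-u').
\]
Put $Q=\sum\bar v\,s\,(u-u')^2$. By \eqref{eq:split} and the Cauchy--Schwarz inequality,
\[
 Q\le V_1\sum|v-v'|\,|u-u'|\le V_1\chi\sqrt{Q/V_2},
\]
so $\sqrt Q\le\sigma\chi$. Since the features are bounded by one, \eqref{eq:split} now gives, for every $l$,
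\[
 |T_l-T_l'|\le\sum\bar v\,s\,|u-u'|+V_1\sum|v-v'|\le\sqrt Q+V_1\chi\le2\sigma\chi .
\]
This is the claim for $T$. For $T^-$, repeat the argument with the constraint $\beta_j=0$ added to $\Psi$. Finally, $\tau_j$ is a $2$-Lipschitz function of $T^-$ in the maximum norm.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:conc}}
\begin{proof}
We follow the route from a Poincar\'e inequality to concentration developed in \cite{bl,bgl}. For a positive variable $Z$, let $\Ent Z=\E Z\log Z-\E Z\log\E Z$. We use two standard facts \cite[Chapter 4]{blm}. The first is that $\Ent Z\le\E\{Z\log(Z/a)-Z+a\}$ for every constant $a>0$. The second is that $\Ent Z\le\sum_i\E\Ent_iZ$ for a function of independent variables, where $\Ent_i$ acts on the $i$th variable alone.

\emph{Part I: one coordinate.} Let $\psi(g,z)$ be $1$-Lipschitz for $d$. Its value $\psi_0$ at $g=0$ does not depend on $z$, and $|\psi-\psi_0|\le1$. The Cauchy--Schwarz inequality gives
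\[
 (\psi(g,z)-\psi_0)^2\le g\int_0^1(\partial_g\psi)(s,z)^2\,ds .
\]
Since $g$ is uniform and independent of $z$, it follows that $\E(\psi-\psi_0)^2\le\frac12\E(\partial_g\psi)^2$. Apply the first fact with $a=e^{\psi_0}$, and use $se^s-e^s+1\le s^2$ for $|s|\le1$. This yields
\begin{equation}\label{eq:lsi}
 \Ent e^\psi\le e^{\psi_0}\,\E(\psi-\psi_0)^2\le\frac e2\,\E\{e^\psi(\partial_g\psi)^2\}.
\end{equation}

\emph{Part II: regularization.} Fix $t$ and define
\[
 \psi(\omega)=\inf_{\omega'}\Big\{tf(\omega')+\tfrac14\rho(\omega,\omega')^2\Big\}.
\]
This function is bounded. As an infimum of a Borel function over a Borel set, it is universally measurable. It has three further properties.
\begin{enumerate}
\item[(i)] $tf-t^2\le\psi\le tf$. Indeed, $-|t|\rho+\rho^2/4\ge-t^2$, and $\omega'=\omega$ is allowed.
\item[(ii)] $\psi$ is $1$-Lipschitz for $d$ in each coordinate. Indeed, $d\le2$, so $d(\cdot,\omega_i')^2/4$ is $1$-Lipschitz.
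\item[(iii)] For fixed $z_1,\dots,z_k$, we have $\sum_i(\partial_{g_i}\psi)^2\le4t^2$ for almost every $g$.
\end{enumerate}
To see (iii), note that the infimum may be restricted to $\rho(\omega,\omega')\le4|t|$, since any other $\omega'$ gives a value above $tf(\omega)$. Moving $g$ by Euclidean distance $\epsilon$ therefore increases $\psi$ by at most $2|t|\epsilon+\epsilon^2/4$. By (ii) and Rademacher's theorem, $\psi$ is differentiable at almost every $g$, and (iii) follows.

\emph{Part III: the product.} For $0<\theta\le1$, property (ii) lets us apply \eqref{eq:lsi} to $\theta\psi$ in each coordinate. The second fact and (iii) then give $\Ent e^{\theta\psi}\le2e\,t^2\theta^2\,\E e^{\theta\psi}$. Equivalently,
\[
 \frac{d}{d\theta}\Big(\frac1\theta\log\E e^{\theta\psi}\Big)\le2e\,t^2 .
\]
Integrating over $(0,1]$ gives $\log\E e^\psi\le\E\psi+2et^2$. By (i), $\log\E e^{tf}\le t\,\E f+(2e+1)t^2$, and $2e+1<7$.
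\end{proof}

\subsection*{Proof of Lemma \ref{lem:risk}}
\begin{proof}
Let $R_k(\beta)=\frac3k\sum_ig_i^2\{\phi(y_i,x_i^T\beta)-\phi(y_i,0)\}$. Since $\E g_i^2=1/3$, its mean is $R(\beta)-R(0)$. If $\beta^*$ minimizes $R$ on $\B$, then optimality of $\hat\beta$ gives $R_k(\hat\beta)\le R_k(\beta^*)+3\max_j\lambda_j$. Hence
\[
 \E R(\hat\beta)-R(\beta^*)\le9\Delta+3\eta\log(1+p)+\E\sup_{\beta\in\B}\{R(\beta)-R(0)-R_k(\beta)\}.
\]
Each summand of $kR_k$ is a $3\sigma$-Lipschitz function of $x_i^T\beta$ that vanishes at zero. With independent random signs $\varepsilon_i$, symmetrization and the contraction principle \cite[Chapter 11]{blm} bound the last term by $\frac{6\sigma}k\E\|\sum_i\varepsilon_ix_i\|_\infty$. This is at most $6\sigma\sqrt{2\log(2p)/k}$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Take $C_0=28800=32\cdot30^2$, and put $a=\Delta^2/(32\kappa^2)$. Condition \eqref{eq:size} says that
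\begin{equation}\label{eq:a}
 a\ge h+\log(\sigma K)\ge1 .
\end{equation}
By \eqref{eq:subg}, a deviation of $\tau_j$ from $\bar\tau_j$ by $r\Delta/4$ in a given direction has conditional probability at most $e^{-r^2a}$. By Lemma \ref{lem:entry}, a machine votes for $j$ exactly when $\lambda_j\le\tau_j+D$. Given $\lambda$, the ballots are independent and identically distributed.

\emph{Part (a).} Since $D\le2\Delta$, Lemma \ref{lem:count} gives $\sum_j\E\pi_j\le L$. We have $|S|\le2\sum_j\pi_j$, and Markov's inequality gives $\P(j\in\hat M\mid\lambda)\le2\pi_j$.

\emph{Part (b).} We find a set, depending only on $\lambda$, that is likely both to contain the Lasso support of the first machine and to win the vote. Let $\Gamma_j=\lambda_j-\bar\tau_j$ and $S_0=\{j:\Gamma_j\le\Delta/2\}$.

If $\Gamma_j\le b$, then $\lambda_j\le\tau_j+b+\Delta/4$ with conditional probability at least $1-e^{-a}\ge1/2$. So Lemma \ref{lem:count} gives, for $b\ge0$,
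\begin{equation}\label{eq:profile}
 \E\,\#\{j:\Gamma_j\le b\}\le50K\exp(b/\eta+h/4).
\end{equation}

For $j\in S_0$, a vote is missed only if $\tau_j<\bar\tau_j-\Delta/2$. Thus $1-\pi_j\le e^{-4a}$, and in particular $S_0\subset S$. Markov's inequality gives $\P(j\notin\hat M\mid\lambda)\le2e^{-4a}$. By \eqref{eq:profile} and \eqref{eq:a},
\[
 \P(S_0\not\subset\hat M)\le100Ke^{3h/4-4a}\le4K(\sigma K)^{-4}.
\]

Let $\hat\beta$ be the solution on the first machine. If $\hat\beta_j\ne0$, then $\tau_j-\bar\tau_j\ge\Gamma_j$. Group the features outside $S_0$ by the integer $r\ge1$ for which $r\Delta/2<\Gamma_j\le(r+1)\Delta/2$. Then \eqref{eq:profile} and \eqref{eq:a} give
\[
 \P(\supp\hat\beta\not\subset S_0)\le\sum_{r\ge1}50K\exp\Big\{\frac{(2r+3)h}4-4r^2a\Big\}
 \le50K(\sigma K)^{-4}\sum_{r\ge1}e^{-2r}\le8K(\sigma K)^{-4}.
\]

Outside an event of probability at most $12/(\sigma K)$, both $S$ and $\hat M$ therefore contain $\supp\hat\beta$. Their regrets are then at most $R(\hat\beta)-\min_\B R$. Every regret is at most $R(0)-\min_\B R\le\sigma$, so the exceptional event contributes at most $12/K$. Condition \eqref{eq:size} implies $\sigma/\sqrt k\le\sqrt h/K$, and $h\le\log p$. Hence the bound of Lemma \ref{lem:risk} is at most $C(\log p)/K$.

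\emph{Part (c).} We show that few vote probabilities are close to one half: for $0<\gamma\le1/4$,
\begin{equation}\label{eq:margin}
 \sum_j\P(|\pi_j-1/2|\le\gamma)\le40\gamma hL .
\end{equation}
Fix $j$ and condition on $\lambda_{-j}$. Then $\pi_j=\Pi(\lambda_j)$, where $\Pi(t)=\P(\tau_j+D\ge t)$. This function is nonincreasing and absolutely continuous, and almost everywhere
\[
 -\Pi'(t)=q(t)/\Delta,\qquad q(t)=\P(t-2\Delta\le\tau_j\le t-\Delta).
\]
If $\bar\tau_j\le t-3\Delta/2$, then $\Pi(t)\le q(t)+\P(\tau_j>t-\Delta)\le q(t)+e^{-4a}$. Otherwise $1-\Pi(t)\le q(t)+\P(\tau_j<t-2\Delta)\le q(t)+e^{-4a}$. So $q(t)\ge1/4-e^{-4}>1/5$ whenever $\Pi(t)\in[1/4,3/4]$.

It follows that $I=\{t:|\Pi(t)-1/2|\le\gamma\}$ is a closed interval of length at most $10\gamma\Delta$. Its right endpoint $t_+$ satisfies $\P(\tau_j+2\Delta\ge t_+)\ge1/4$, and so $H(t_+)\le4\,\E H(\tau_j+2\Delta)$. The density of $\lambda_j$ on $I$ is at most $H(t_+)/\eta$. Therefore
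\[
 \P(\lambda_j\in I)\le40\gamma h\,\E H(\tau_j+2\Delta).
\]
Averaging over $\lambda_{-j}$, summing over $j$ and applying Lemma \ref{lem:count} proves \eqref{eq:margin}.

By Hoeffding's inequality, $\hat M$ and $S$ disagree about $j$ with conditional probability at most $\exp\{-2m(\pi_j-1/2)^2\}$. Take $\gamma=\delta/(40hL)$. By \eqref{eq:margin}, with probability at least $1-\delta$ every $|\pi_j-1/2|$ exceeds $\gamma$. A union bound over $j$ gives the exponential bound.

For the unconditional bound, consider first the features with $\pi_j\in[1/4,3/4]$. The expected number of these with $|\pi_j-1/2|\le\gamma$ is at most $40\gamma hL$ for every $\gamma>0$. Their total contribution to $\P(\hat M\ne S)$ is thus at most
\[
 \int_0^\infty40\gamma hL\cdot4m\gamma e^{-2m\gamma^2}\,d\gamma\le\frac{26hL}{\sqrt m}.
\]
Each remaining feature contributes at most $16\pi_j/m$, by Chebyshev's inequality. These terms sum in expectation to at most $16L/m$.

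\emph{Part (d).} Since $\lambda_j\ge3\Delta$ and $D\le2\Delta$, a vote for $j$ requires $|T_j^-|\ge\Delta$. The fit $\beta^-$ does not use the $j$th column. Given all other variables, $T_j^-$ is therefore a sum of independent centered terms with total variance at most $\sigma^2/k$. Hence $\pi_j\le\sigma^2/(k\Delta^2)<1/2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:rep}}
\begin{proof}
The event $\lambda_j=\tau_j$ has probability zero. By Lemma \ref{lem:entry}, $A=\{j:\lambda_j\le\tau_j\}$ almost surely. The bounds on size and risk now follow from Lemmas \ref{lem:count} and \ref{lem:risk}.

Condition on $\lambda_{-j}$, and let $\tau,\tau'$ be the entry thresholds of $j$ in the two samples. They are independent and identically distributed, with mean $\bar\tau$. By \eqref{eq:subg}, their variance is at most $\kappa^2$, and by assumption $\kappa\le\eta$. Using the Lipschitz property of $\log H$, the Cauchy--Schwarz inequality and \eqref{eq:subg},
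\begin{align*}
 \P(j\in A\setminus A')&=\E\{H(\tau)-H(\tau')\}_+\le\eta^{-1}\,\E\{H(\tau)(\tau-\tau')_+\}\\
 &\le\eta^{-1}H(\bar\tau)\big(\E e^{2|\tau-\bar\tau|/\eta}\big)^{1/2}\big(\E(\tau-\tau')_+^2\big)^{1/2}
 \le\sqrt2\,e\,\frac\kappa\eta\,H(\bar\tau).
\end{align*}
Jensen's inequality gives
\[
 \P(j\in A)+1/p=\E H(\tau)\ge H(\bar\tau)\,\E e^{-|\tau-\bar\tau|/\eta}\ge H(\bar\tau)/e .
\]
Since $\sqrt2e^2<11$ and $11\kappa/\eta=330\sigma K/\sqrt k$, averaging over $\lambda_{-j}$ finishes the proof.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{thm:minimax} and Theorem \ref{thm:seed}}

Both lower bounds use one family of distributions. For $\mu\in[0,1]^p$, let $y$ be a uniform sign and put $x_j=y\xi_j$. Here the $\xi_j$ are independent signs with means $\mu_j$, independent of $y$. Then
\begin{equation}\label{eq:family}
 R(\beta)=\tfrac12\big(1-\langle\beta,\mu\rangle\big)^2+\tfrac12\sum_j\beta_j^2(1-\mu_j^2).
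\end{equation}
Call $j$ \emph{useful} if $\mu_j>0$. The other features are jointly independent of $y$, and a model with no useful feature has minimum risk $1/2$.

Let $\pi_j(\mu,s)$ be the probability that one machine votes for $j$ when the seed is $s$. Given $s$, the number $N$ of votes for $j$ is binomial. With $r=\lfloor m/2\rfloor+1\ge2$, Markov's inequality applied to $N(N-1)$ gives
\begin{equation}\label{eq:pair}
 \P(j\in\hat M\mid s)\le\frac{m(m-1)}{r(r-1)}\,\pi_j(\mu,s)^2\le4\,\pi_j(\mu,s)^2 .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
\emph{Part I: upper bound.} Here $\sigma=2$, and every regret is at most $1/2$. Set
\[
 h=\tfrac18\log L,\qquad K=\sqrt{kh/(24C_0)} .
\]
If $K<1$, then $k\log L$ is bounded by a constant and empty ballots suffice. Otherwise $L\log L\ge192C_0$, so $1\le h\le\log p$. Since $k\le L$, we have $\log(2K)\le\frac12\log(kh)\le5h$, which is condition \eqref{eq:size}. The expected ballot length is at most $25Ke^{2h}\le\sqrt{Lh}\,L^{1/4}\le L$. Theorem \ref{thm:main}(b) gives regret at most $C\log p/\sqrt{k\log L}$.

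\emph{Part II: a prior on $\mu$.} Put
\[
 \epsilon=\min\Big\{\frac12,\sqrt{\frac{\log L}{16k}}\Big\},\qquad q=\frac{L^{-9/8}}{16}.
\]
Let $J$ be the largest integer with $q^J\ge p^{-2/3}$ and $J\epsilon\le1/2$. For large $p$ we have $q\ge p^{-9/16}/16\ge p^{-2/3}$, so $J\ge1$. Because $\log(1/q)\le4\log L$, the number $\mu^*=J\epsilon$ satisfies
\begin{equation}\label{eq:top}
 \mu^*\ge c\,\min\Big\{1,\frac{\log p}{\sqrt{k\log L}}\Big\}.
\end{equation}
Draw the $\mu_j$ independently from $\{0,\epsilon,\dots,J\epsilon\}$, giving $r\epsilon$ a probability proportional to $q^r$.

\emph{Part III: good features exist.} The number $N^*$ of features with $\mu_j=\mu^*$ is binomial with mean at least $p^{1/3}/2$. Also $1/\mu^*\le1/\epsilon\le4\sqrt k\le4p^{1/4}$. For large $p$, Chebyshev's inequality gives $N^*\ge1/\mu^*$ with probability at least $3/4$. On this event, put weight $1/N^*$ on each of these features. By \eqref{eq:family} and $\mu^*\le1/2$,
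\[
 \min_\B R\le\tfrac12(1-\mu^*)^2+\tfrac12\mu^*\le\tfrac12-\tfrac14\mu^* .
\]

\emph{Part IV: no useful feature wins.} Fix the seed and all coordinates of $\mu$ except the $j$th. Write $\pi_j[r]$ for the vote probability when $\mu_j=r\epsilon$. For $1\le r\le J$, the $\chi^2$ divergence of one observation at level $r$ from one at level $r-1$ equals $\epsilon^2/\{1-(r-1)^2\epsilon^2\}\le2\epsilon^2$. The Cauchy--Schwarz inequality for a sample of size $k$ gives
\[
 \pi_j[r]^2\le(1+2\epsilon^2)^k\,\pi_j[r-1]\le L^{1/8}\,\pi_j[r-1].
\]
The prior probability of level $r$ is $q$ times that of level $r-1$. Using \eqref{eq:pair}, and averaging over the prior and the seed, we obtain
\[
 \P(j\in\hat M,\ \mu_j>0)\le4qL^{1/8}\,\P(j\in M^{(1)}).
\]
Summing over $j$ shows that $\hat M$ contains a useful feature with probability at most $4qL^{9/8}=1/4$.

By Parts III and IV, $\reg(\hat M)\ge\mu^*/4$ with probability at least $1/2$. Some fixed $\mu$ therefore has $\E\reg(\hat M)\ge\mu^*/8$, and \eqref{eq:top} completes the proof.
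\end{proof}

\subsection*{Proof of Theorem \ref{thm:seed}}
\begin{proof}
Let $\bar\pi_j(\mu)$ be the average of $\pi_j(\mu,s)$ over the $2^b$ seeds. It is a polynomial in $\mu$, and $\sum_j\bar\pi_j(\mu)\le L$. Consider the continuous map of $[0,1]^p$ into itself whose $j$th coordinate is $\mu_j+2L/p-\bar\pi_j(\mu)$, clipped to $[0,1]$. By Brouwer's theorem it has a fixed point $\mu$, and at this point
\[
 \mu_j<1\ \Longrightarrow\ \bar\pi_j\ge2L/p,\qquad\qquad \mu_j>0\ \Longrightarrow\ \bar\pi_j\le2L/p .
\]
The first implication can apply to at most $p/2$ indices. So at least $p/2$ features have $\mu_j=1$, that is, $x_j=y$. In particular $\min_\B R=0$.

For every seed we have $\pi_j(\mu,s)\le2^b\bar\pi_j$. By \eqref{eq:pair} and the second implication,
\[
 \P(\hat M\text{ contains a useful feature})\le\sum_{j:\,\mu_j>0}4\cdot2^b\,\bar\pi_j^2\le4\cdot2^b\cdot\frac{2L}p\cdot L=\frac{2^{b+3}L^2}p .
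\]
On the complementary event, the selected features are jointly independent of $y$ and $\reg(\hat M)=1/2$.
\end{proof}

\end{document}
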